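\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dz}[1]{\|#1\|_{\mathbb{Z}}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}
\title{Minimal number of pointwise controls for weakly degenerate singular operators with varying parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many fixed interior points, each carrying its own scalar control, are needed to control the operator $u_t-(x^\alpha u_x)_x-\mu x^{\alpha-2}u$ on $(0,1)$ for all $0\le\alpha<1$ and $\mu\le(1-\alpha)^2/4$. The controls may depend on $(\alpha,\mu)$, but the points may not. The answer is three. With any two points, approximate controllability fails for a dense set of parameters, and null controllability fails at every time for a residual set. Any two distinct points can be completed by a third one, taken outside a set of Hausdorff dimension zero, so that every equation of the family is null controllable at every time $T$. The cost is then at most $Ce^{C/T}$, with $C$ independent of $\alpha$ and $\mu$. In the range $\mu\ge0$, the explicit points $2^{-1/2}$, $2^{-1}$, $2^{-3/2}$ have this property.
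\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
This work concerns the placement of point actuators for a family of parabolic equations that are degenerate and singular at $x=0$. The parameters range over
\[
\R:=\{(\alpha,\mu):\ 0\le\alpha<1,\ \mu\le\mu(\alpha)\},\qquad \mu(\alpha):=\frac{(1-\alpha)^2}{4}.
\]
Given points $\bb=(b_1,\dots,b_m)\in(0,1)^m$, we study the system
\begin{equation}\label{problem}
\left\{
\begin{array}{ll}
u_t-(x^\alpha u_x)_x-\dfrac{\mu}{x^{2-\alpha}}u=\displaystyle\sum_{i=1}^m\delta_{b_i}h_i(t), & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0, & t\in(0,T),\\
u(0,x)=u_0(x), & x\in(0,1),
\end{array}
\right.
\end{equation}
with $u_0\in L^2(0,1)$ and $h=(h_1,\dots,h_m)\in L^2(0,T;\mathbb{R}^m)$.

An actuator is installed once, whereas the coefficients may change or may be known only approximately when it is installed. We therefore look for the smallest $m$ for which one choice of $\bb$ serves all of $\R$. The control $h$ is allowed to depend on $(\alpha,\mu)$.

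\begin{definition}[Approximate controllability]
System \eqref{problem} is approximately controllable at time $T$ if, for each $u_0$, the states $u(T)$ obtained as $h$ varies are dense in $L^2(0,1)$.
\end{definition}

\begin{definition}[Null controllability and cost]
System \eqref{problem} is null controllable at time $T$ if each $u_0$ admits a control with $u(T)=0$. The cost $\mathcal{C}_T(\bb;\alpha,\mu)\in[0,+\infty]$ is the infimum of the constants $C$ for which such a control can always be found with $\|h\|_{L^2}\le C\|u_0\|_{L^2}$.
\end{definition}

By the open mapping theorem, null controllability is equivalent to $\mathcal{C}_T<+\infty$.

\subsection{Background and motivations}
For controls distributed on an open set, null controllability holds throughout $\R$, by work of Vancostenoble \cite{Van}. Biccari, Hern\'andez-Santamar\'ia and Vancostenoble \cite{BHV} proved that one boundary control at $x=1$ also serves the whole family, with a cost bound that is uniform in $(\alpha,\mu)$.

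Interior points behave differently. For $\alpha=\mu=0$ and $m=1$, Dolecki \cite{Dol} found a minimal control time that depends on the Diophantine properties of the point; see also \cite{ABGT,Let}. Allal and Salhi \cite{AS} treated the case $\mu=0$. The closest work to ours is that of Eddargani and Sbai \cite{ES}, who covered all of $\R$ for $m=1$. To state their result, put
\begin{equation}\label{kn}
\kappa:=\frac{2-\alpha}{2},\qquad \nu:=\frac1\kappa\sqrt{\mu(\alpha)-\mu},
\end{equation}
and let $j_{\nu,1}<j_{\nu,2}<\cdots$ be the positive zeros of the Bessel function $J_\nu$. They showed that control from a point $b$ gives approximate controllability exactly when $b^\kappa$ is not a quotient $j_{\nu,k}/j_{\nu,n}$. In that case the minimal null control time is
\[
\limsup_{n\to\infty}\frac{-\log|\Phi_n(b)|}{\lambda_n},
\]
where $(\lambda_n,\Phi_n)$ are the eigenelements of the spatial operator. For a fixed operator and several controls, the criterion for approximate controllability is classical \cite{Sak}, and general formulas for the minimal time are given in \cite{BM}.

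These criteria involve the points and the parameters together, and they are applied to one operator at a time. They do not tell whether finitely many points can meet the conditions for a continuum of operators. To our knowledge this question has not been considered.

\subsection{Main results}
The first result shows that two points are never enough, even if the parameters are confined to an arbitrarily small open set. The same is then true of one point.

\begin{theorem}\label{two}
Let $m=2$ and $b_1\ne b_2$.
\begin{enumerate}[label=(\roman*)]
\item The set of $(\alpha,\mu)$ for which \eqref{problem} is not approximately controllable does not depend on $T$. It is countable and dense in $\R$.
\item For $(\alpha,\mu)$ in a residual subset of $\R$, system \eqref{problem} is approximately controllable at every time and null controllable at no time.
\end{enumerate}
\end{theorem}

Three points are enough, and two of them may be prescribed.

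\begin{theorem}\label{three}
Let $b_1\neq b_2$ in $(0,1)$. There is a set $E\subset(0,1)$ of Hausdorff dimension zero with the following property. For each $b_3\in(0,1)\setminus E$ there is $C>0$ such that
\begin{equation}\label{uniform}
\mathcal{C}_T(b_1,b_2,b_3;\alpha,\mu)\le Ce^{C/T}
\end{equation}
for all $T>0$ and all $(\alpha,\mu)\in\R$.
\end{theorem}

The set $E$ is nevertheless residual (see \ref{appB}), so it is of interest to have explicit triples. We obtain them from geometric progressions. Let
\[
\Gamma:=\{(\alpha,\mu)\in\R:\ \nu=1/2\}=\{(\alpha,\mu)\in\R:\ \mu=\alpha(3\alpha-4)/16\},
\]
and write $\dz{t}:=\dist(t,\mathbb{Z})$.

\begin{theorem}\label{explicit}
Let $1/2\le b<1$ and $\bb=(b,b^2,b^3)$.
\begin{enumerate}[label=(\roman*)]
\item There is $C=C(b)$ such that, for all $T>0$ and all $(\alpha,\mu)\in\R$ with $\nu<1/2$,
\[
\mathcal{C}_T(\bb;\alpha,\mu)\le\frac{C}{1-4\nu^2}\,e^{C/T}.
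\]
This range contains every $(\alpha,\mu)\neq(0,0)$ in $\R$ with $\mu\ge0$.
\item Assume that $\dz{nb}\ge e^{-An}$ for some $A>0$ and all $n\ge1$. Then \eqref{uniform} holds, with one constant $C$, for all $T>0$ and all $(\alpha,\mu)\in\R$ with $\mu\ge0$.
\end{enumerate}
\end{theorem}

In particular, the points $2^{-1/2},2^{-1},2^{-3/2}$ control all the equations with $0\le\mu\le\mu(\alpha)$ in arbitrarily small time, and no two points do. Away from $\Gamma$, a geometric triple never produces a finite positive minimal time, whatever the arithmetic nature of $b$.

\begin{theorem}\label{geometric}
Let $0<b<1$, $\bb=(b,b^2,b^3)$ and $(\alpha,\mu)\in\R\setminus\Gamma$. At most finitely many eigenfunctions $\Phi_n$ vanish at all three points. If none does, then \eqref{problem} is null controllable at every time. For each $b$, this is the case for all but countably many $(\alpha,\mu)\in\R\setminus\Gamma$.
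\end{theorem}

\begin{remark}
The curve $\Gamma$ has to be excluded. On it $j_{\nu,n}=n\pi$, so some eigenfunction vanishes at $b$, $b^2$ and $b^3$ whenever $b^\kappa$ is rational. We do not know an explicit triple that works on the whole of $\R$.
\end{remark}

The proofs rest on two properties of Bessel zeros. The first is that two interior zeros of one eigenfunction, together with their indices, determine $(\alpha,\mu)$ in a stable way. We derive this from Watson's formula for $dj_{\nu,k}/d\nu$, the usual tool for monotonicity in the order (see \cite{LewM}). The second is that, for $\nu\ne1/2$, four large zeros cannot be very close to a geometric progression of given ratio. Here we use an integer Hankel determinant, a device borrowed from Pisot's work on nearly geometric integer sequences (see \cite{Sal}). Quotients of Bessel zeros, and approximation by them, also govern the two-circles theorems of integral geometry \cite{BG}.

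The controls are built by the moment method \cite{FR}. We use the following estimate of Cannarsa, Martinez and Vancostenoble, which is the case $N^*=1$ of \cite[Theorem 2.1]{CMV}.

\begin{theorem}[\cite{CMV}]\label{biorth}
There is an absolute constant $C_0$ with the following property. Let $0<T\le1$, and let $(\Lambda_n)_{n\ge1}$ be positive numbers with $\sqrt{\Lambda_{n+1}}-\sqrt{\Lambda_n}\ge1$. Then there are $g_n\in L^2(0,T)$ such that
\[
\int_0^Tg_n(t)e^{\Lambda_kt}\,dt=\delta_{nk},\qquad
\|g_n\|_{L^2(0,T)}\le C_0\exp\Big(\frac{C_0}{T}+C_0\sqrt{\Lambda_n}-\Lambda_nT\Big).
\]
\end{theorem}

\section{Well-posedness and spectral properties}\label{spectral}
The map $(\alpha,\mu)\mapsto(\kappa,\nu)$ is a homeomorphism from $\R$ onto $(1/2,1]\times[0,\infty)$, and we identify these two sets. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Functional framework and well-posedness}
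We use the setting of \cite{Van,BHV,ES}. The operator $u\mapsto-(x^\alpha u_x)_x-\mu x^{\alpha-2}u$ is the positive self-adjoint operator in $L^2(0,1)$ associated with the form $\int_0^1(x^\alpha u_x^2-\mu x^{\alpha-2}u^2)\,dx$ and Dirichlet conditions. Each $\delta_b$ with $b\in(0,1)$ is continuous on the form domain. Hence \eqref{problem} has a unique solution $u\in C([0,T];L^2(0,1))$, which depends continuously on $(u_0,h)$.

By \cite[Proposition 3.1]{BHV}, the eigenvalues and an orthonormal basis of eigenfunctions are
\begin{equation}\label{eigen}
\lambda_n=\kappa^2j_{\nu,n}^2,\qquad
\Phi_n(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_{\nu,n})|}\,x^{\frac{1-\alpha}2}J_\nu(j_{\nu,n}x^\kappa),\qquad n\ge1.
\end{equation}
Both depend continuously on the parameters. The coefficients $u_n(t)=\langle u(t),\Phi_n\rangle$ satisfy
\begin{equation}\label{modal}
u_n(T)=e^{-\lambda_nT}\Big(u_n(0)+\sum_{i=1}^m\Phi_n(b_i)\int_0^Th_i(t)e^{\lambda_nt}\,dt\Big).
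\end{equation}

\subsection{Spectral analysis}
Set
\[
c_\nu:=\frac\nu2-\frac14,\qquad a:=\frac{1-4\nu^2}{8}.
\]
The zero $j_{\nu,n}$ lies between $n\pi$ and $(n+c_\nu)\pi$ by \cite{LM}, and $j_{\nu,1}>\nu$ by \cite[\S15.3]{Wat}. Consequently
\begin{equation}\label{size}
j_{\nu,1}\ge\frac{3\pi}4,\qquad \max(\nu,2n)<j_{\nu,n}\le\pi(n+\nu).
\end{equation}
Since $1-2\nu\le8a$ for $\nu\le1/2$, we also have
\begin{equation}\label{close}
0\le n\pi-j_{\nu,n}\le2\pi a\qquad(0\le\nu\le1/2).
\end{equation}

We count the zeros with the phase function
\[
\psi_\nu(x):=\frac1\pi\int_0^x\frac{dt}{W_\nu(t)},\qquad W_\nu(x):=\frac{\pi x}{2}\big(J_\nu(x)^2+Y_\nu(x)^2\big).
\]
The following facts are classical; see \cite[\S\S13.74--13.75]{Wat} and \cite[\S10.18]{NIST}. First, $J_\nu=(2W_\nu/\pi x)^{1/2}\sin(\pi\psi_\nu)$, and so $\psi_\nu(j_{\nu,k})=k$. Second, as $x\to\infty$, uniformly for bounded $\nu$,
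\begin{equation}\label{phase}
\pi\psi_\nu(x)=x-\pi c_\nu+\frac{A_1}{x}+\frac{A_3}{x^3}+\frac{A_5}{x^5}+O(x^{-7}),
\end{equation}
where, with $\omega=4\nu^2$,
\[
A_1=\frac{\omega-1}{8},\qquad A_3=\frac{(\omega-1)(\omega-25)}{384},\qquad A_5=\frac{(\omega-1)(\omega^2-114\omega+1073)}{5120}.
\]
Third, $W_\nu\ge1$ for $\nu\ge1/2$. For $0\le\nu\le1/2$, the remainder after two terms of the expansion of $W_\nu$ lies between $0$ and the third term, which is $3a(1+a)/(2x^4)$. Thus
\begin{equation}\label{W}
1-\frac{a}{x^2}\le W_\nu(x)\le1-\frac{a}{x^2}+\frac{27a}{16x^4}\qquad(0\le\nu\le1/2,\ x>0).
\end{equation}
It follows that, for every $\nu\ge0$,
\begin{equation}\label{gap}
\psi_\nu'\le\frac{32}{31\pi}<\frac12\quad\text{on }[2,\infty),\qquad j_{\nu,k+1}-j_{\nu,k}\ge\frac{31\pi}{32}>3.04.
\end{equation}
In particular $\sqrt{\lambda_n}\ge n$, and Theorem \ref{biorth} applies to $(\lambda_n)$ for all parameters.

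Let $Z_\nu:=\{j_{\nu,k}:k\ge1\}$. The action of the controls on the $n$-th mode is measured by
\[
\sigma_n:=\Big(\sum_{i=1}^m\Phi_n(b_i)^2\Big)^{1/2},\qquad
\Delta_n:=\max_{1\le i\le m}\dist\big(b_i^\kappa j_{\nu,n},Z_\nu\big).
\]
By \eqref{eigen}, $\sigma_n=0$ if and only if $\Delta_n=0$. A zero nearest to $b_i^\kappa j_{\nu,n}$ always has index at most $n$. The next lemma, proved in \ref{appA}, compares $\sigma_n$ and $\Delta_n$ uniformly in the parameters.

\begin{lemma}\label{lower}
For all $(\alpha,\mu)\in\R$, $n\ge1$ and $b\in(0,1)$,
\[
|\Phi_n(b)|\ge\frac1\pi\,b^{\,j_{\nu,n}+1}\min\big\{1,\dist(b^\kappa j_{\nu,n},Z_\nu)\big\}.
\]
\end{lemma}

\section{Pointwise approximate controllability}\label{approx}
In this section we prove Theorem \ref{two}(i). We begin with the classical criterion.

\begin{proposition}\label{criterion}
System \eqref{problem} is approximately controllable at time $T$ if and only if $\sigma_n\ne0$ for all $n$.
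\end{proposition}

\begin{proof}
If $\sigma_n=0$, then $u_n(T)$ does not depend on $h$. If $\Phi_n(b_i)\ne0$, take $g_n$ from Theorem \ref{biorth} on $(0,\min(T,1))$ and extend it by zero. By \eqref{modal}, using $g_n$ as the $i$-th control steers $0$ to a nonzero multiple of $\Phi_n$.
\end{proof}

From now on we order the first two points so that $b_1<b_2$.

\begin{lemma}\label{dense}
Let $U\subset\R$ be open and nonempty. For every sufficiently large $n$ there is $(\kappa,\nu)\in U$ such that $\Phi_n(b_1)=\Phi_n(b_2)=0$.
\end{lemma}

\begin{proof}
Pick $(\kappa_0,\nu_0)\in U$ with $\kappa_0<1$ and $\nu_0>0$, and define
\[
\theta_i:=b_i^{\kappa_0},\qquad v:=(\theta_1\log b_1,\theta_2\log b_2),\qquad w:=\tfrac12(\theta_1-1,\theta_2-1).
\]
The quotient $v_1/v_2$ is strictly monotone in $\kappa_0$, so we may assume that it is irrational. The function $t\mapsto t\log t/(t-1)$ is strictly increasing on $(0,1)$. Hence $v_1/w_1\ne v_2/w_2$, and the matrix $M$ with columns $v,w$ is invertible.

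For $z=(\xi,\zeta)$ put $\kappa=\kappa_0+\xi/n$, $\nu=\nu_0+\zeta$ and
\[
F_n(z):=\big(\psi_\nu(b_1^\kappa j_{\nu,n}),\ \psi_\nu(b_2^\kappa j_{\nu,n})\big).
\]
We need a point at which $F_n\in\mathbb{Z}^2$. Fix $r>0$ so small that the closed disc of radius $3r$ about $(\kappa_0,\nu_0)$ is contained in $U$. By \eqref{phase}, we have $j_{\nu,n}=\pi(n+c_\nu)+O(1/n)$, and therefore
\[
\psi_\nu(b_i^\kappa j_{\nu,n})=b_i^\kappa(n+c_\nu)-c_\nu+O(1/n).
\]
Thus, uniformly for bounded $\xi$ and $|\zeta|\le2r$,
\[
F_n(z)=y_n+Mz+O(1/n),\qquad y_n:=\big(n\theta_i+(\theta_i-1)c_{\nu_0}\big)_{i=1,2}.
\]

The line $\mathbb{R}v$ is dense in $\mathbb{R}^2/\mathbb{Z}^2$. So the images in this torus of the open sets $M((-L,L)\times(-r,r))$, $L>0$, cover it. By compactness one of them does, and we fix the corresponding $L$. For each $n$ there is then $z_n\in(-L,L)\times(-r,r)$ with $\mathbf{k}_n:=y_n+Mz_n\in\mathbb{Z}^2$.

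For large $n$, the continuous map
\[
z\longmapsto z-M^{-1}\big(F_n(z)-\mathbf{k}_n\big)=z_n+O(1/n)
\]
sends $[-2L,2L]\times[-2r,2r]$ into itself. By Brouwer's theorem it has a fixed point. There $F_n=\mathbf{k}_n$, and the corresponding $(\kappa,\nu)$ lies in $U$ when $n$ is large.
\end{proof}

The next lemma shows that these parameters are determined, in a stable way, by the indices of the zeros involved. We write
\[
\ell_k(\nu):=\log j_{\nu,k},\qquad \beta_i:=-\log b_i .
\]
We shall use that $|\log x-\log z|\le|x-z|$ whenever $z>2$ and $|x-z|\le1$.

\begin{lemma}\label{rigid}
One has $0<\ell_k'(\nu)<1$ for all $k\ge1$ and $\nu\ge0$. Moreover, there are $\varepsilon_0\in(0,1]$ and $C>0$, depending only on $b_1$ and $b_2$, with the following property. For all integers $1\le k_1,k_2\le n\le N$ and all $\varepsilon\in[0,\varepsilon_0]$, the set
\[
S:=\big\{(\kappa,\nu)\in(1/2,1]\times[0,N]:\ |b_i^\kappa j_{\nu,n}-j_{\nu,k_i}|\le\varepsilon,\ i=1,2\big\}
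\]
has diameter at most $CN^2\varepsilon$.
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1: convexity.} Watson's formula \cite[\S15.6]{Wat} reads
\[
\ell_k'(\nu)=G_\nu(\ell_k(\nu)),\qquad G_\nu(s):=2\int_0^\infty K_0(2e^s\sinh t)\,e^{-2\nu t}\,dt,
\]
where $K_0$ is the modified Bessel function. Let $x=e^s\ge j_{\nu,1}$, so that $x>\max(2,\nu)$. Since $K_0$ is positive and decreasing with integral $\pi/2$, we get $0<G_\nu(s)\le\pi/(2x)<1$. This proves the first assertion.

The differential equation of $K_0$ is $(y\partial_y)^2K_0(y)=y^2K_0(y)$. Hence
\[
G_\nu''(s)=2\int_0^\infty(2x\sinh t)^2K_0(2x\sinh t)\,e^{-2\nu t}\,dt.
\]
For $1/(2x)\le t\le1/x$ we have $1\le2x\sinh t\le3$ and $e^{-2\nu t}\ge e^{-2}$. Therefore
\begin{equation}\label{convex}
G_\nu''(s)\ge\frac{c_0}{x},\qquad c_0:=e^{-2}K_0(3).
\end{equation}

\noindent\textbf{Step 2: a monotone quotient.} For $k_1<k_2<n\le N$ set
\[
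Q(\nu):=\log\frac{\ell_n(\nu)-\ell_{k_1}(\nu)}{\ell_n(\nu)-\ell_{k_2}(\nu)}.
\]
By the mean value theorem for divided differences, there is $s^*\in[\ell_{k_1},\ell_n]$ such that
\[
Q'(\nu)=\frac{G_\nu(\ell_n)-G_\nu(\ell_{k_1})}{\ell_n-\ell_{k_1}}-\frac{G_\nu(\ell_n)-G_\nu(\ell_{k_2})}{\ell_n-\ell_{k_2}}
=-\frac{\ell_{k_2}-\ell_{k_1}}{2}\,G_\nu''(s^*).
\]
By \eqref{gap}, $\ell_{k_2}-\ell_{k_1}\ge3/j_{\nu,n}$. By \eqref{size}, $j_{\nu,n}\le2\pi N$ for $\nu\le N$. So \eqref{convex} gives an absolute constant $c>0$ such that
\begin{equation}\label{Qprime}
Q'(\nu)\le-c/N^2\qquad(0\le\nu\le N).
\end{equation}

\noindent\textbf{Step 3: conclusion.} Take $\varepsilon_0:=\min\{1,\beta_2/4,(\beta_1-\beta_2)/8\}$ and assume that $S\ne\emptyset$. On $S$ we have
\begin{equation}\label{logeq}
|\ell_n(\nu)-\ell_{k_i}(\nu)-\kappa\beta_i|\le\varepsilon,\qquad i=1,2.
\end{equation}
Since $\kappa>1/2$, this forces $k_1<k_2<n$. It also gives $|Q(\nu)-\log(\beta_1/\beta_2)|\le C\varepsilon$. If $(\kappa,\nu)$ and $(\kappa',\nu')$ belong to $S$, then \eqref{Qprime} yields $|\nu-\nu'|\le CN^2\varepsilon$. Finally, \eqref{logeq} and the first assertion give $\beta_1|\kappa-\kappa'|\le2\varepsilon+|\nu-\nu'|$.
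\end{proof}

\begin{proof}[Proof of Theorem \ref{two}(i)]
By Proposition \ref{criterion}, the set in question is $\bigcup_n\{\sigma_n=0\}$. It is dense by Lemma \ref{dense}. By Lemma \ref{rigid} with $\varepsilon=0$, each triple $(k_1,k_2,n)$ contributes at most one point, so the set is countable.
\end{proof}

\section{Pointwise null controllability}\label{null}
We first complete the proof of Theorem \ref{two}, and then prove Theorem \ref{three}.

\subsection{Negative result}
Let $h$ steer $u_0=\Phi_n$ to zero. By \eqref{modal} and the Cauchy--Schwarz inequality, $e^{-\lambda_nT}\le\sigma_n(2\lambda_n)^{-1/2}\|h\|_{L^2}$. Null controllability at time $T$ therefore implies
\begin{equation}\label{necessary}
\sigma_n\,\mathcal{C}_T\ge e^{-\lambda_nT}\qquad\text{for all }n\ge1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{two}(ii)]
For $N\ge1$, the set
\[
O_N:=\bigcup_{n\ge N}\big\{(\alpha,\mu)\in\R:\ \sigma_n<e^{-n\lambda_n}\big\}
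\]
is open, and it is dense by Lemma \ref{dense}. Remove from $\bigcap_NO_N$ the countable set of part (i). What remains is residual. At each of its points the system is approximately controllable, while \eqref{necessary} fails for every $T$ and every finite value of $\mathcal{C}_T$.
\end{proof}

\subsection{Positive result}
All our upper bounds on the cost come from the following statement.

\begin{proposition}\label{moment}
Given $\bb$ and $A\ge0$, there is $C>0$ with the following property. If $(\alpha,\mu)\in\R$ and $\eta\in(0,1]$ satisfy
\[
\Delta_n\ge\eta\,e^{-Aj_{\nu,n}}\qquad\text{for all }n\ge1,
\]
then $\mathcal{C}_T(\bb;\alpha,\mu)\le\eta^{-1}Ce^{C/T}$ for all $T>0$.
\end{proposition}

\begin{proof}
Controls can be extended by zero, so we may assume $T\le1$. Lemma \ref{lower} and $j_{\nu,n}\le2\sqrt{\lambda_n}$ give $\sigma_n\ge c\eta e^{-A'\sqrt{\lambda_n}}$, where $c$ and $A'$ depend only on $A$ and $\bb$. With $(g_n)$ from Theorem \ref{biorth}, define
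\[
h_i:=-\sum_{n\ge1}u_n(0)\,\frac{\Phi_n(b_i)}{\sigma_n^2}\,g_n,\qquad 1\le i\le m.
\]
Put $B:=A'+C_0+1$. Since $B\sqrt\lambda-\lambda T\le B^2/(4T)$ and $\sqrt{\lambda_n}\ge n$, we obtain
\[
\|h\|_{L^2}\le\|u_0\|_{L^2}\sum_{n\ge1}\frac{\|g_n\|_{L^2}}{\sigma_n}
\le\frac{C_0}{c\eta}\,e^{(C_0+B^2/4)/T}\,\|u_0\|_{L^2}\sum_{n\ge1}e^{-n}.
\]
So the series converges in $L^2$, and \eqref{modal} gives $u_n(T)=0$ for all $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{three}]
For $N\ge1$, let $E_N$ be the set of $b_3\in(0,1)$ such that $\Delta_n\le e^{-N}$ for some $n\le N$ and some $(\kappa,\nu)\in(1/2,1]\times[0,N]$. Define
\[
E:=\bigcap_{N_0\ge1}\bigcup_{N\ge N_0}E_N.
\]

\noindent\textbf{The size of $E$.} Let $N$ be so large that $e^{-N}\le\varepsilon_0$. If $b_3\in E_N$, there are indices $k_1,k_2,k_3\le n\le N$ and a point $(\kappa,\nu)$ of the set $S$ of Lemma \ref{rigid}, taken with $\varepsilon=e^{-N}$, such that
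\[
|\beta_3-f(\kappa,\nu)|\le2e^{-N},\qquad f(\kappa,\nu):=\frac{\ell_n(\nu)-\ell_{k_3}(\nu)}{\kappa}.
\]
On $(1/2,1]\times[0,N]$ we have $|\partial_\nu f|\le2$ and $|\partial_\kappa f|\le4\log(2\pi N)$. Also $\operatorname{diam}S\le CN^2e^{-N}$. So, for fixed indices, $\beta_3$ lies in an interval of length $CN^3e^{-N}$, and the same is true of $b_3=e^{-\beta_3}$.

There are at most $N^4$ choices of indices. Thus $E_N$ is covered by $N^4$ intervals of length $CN^3e^{-N}$. For every $s>0$ the series $\sum_NN^4(N^3e^{-N})^s$ converges. Hence the $s$-dimensional Hausdorff measure of $E$ is zero for every $s>0$.

\noindent\textbf{Points outside $E$.} Let $b_3\notin E$, and choose $N_0$ such that $b_3\notin E_N$ for all $N\ge N_0$. Given any $(\kappa,\nu)$ and any $n$, take $N:=\max\{N_0,n,\lceil\nu\rceil\}$. By \eqref{size}, $N\le N_0+n+\nu\le N_0+2j_{\nu,n}$. Since $b_3\notin E_N$,
\[
\Delta_n>e^{-N}\ge e^{-N_0}e^{-2j_{\nu,n}}.
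\]
Proposition \ref{moment}, with $A=2$ and $\eta=e^{-N_0}$, gives \eqref{uniform}.
\end{proof}

\section{Explicit control points in geometric progression}\label{geom}
In this section $\bb=(b,b^2,b^3)$. Put
\[
q:=b^{-\kappa}>1,\qquad x_n:=q^{-3}j_{\nu,n}.
\]
Then $\Delta_n$ measures how far the four numbers $x_n,qx_n,q^2x_n,q^3x_n$ are from $Z_\nu$. The progression is geometric for every $\alpha$, which is the reason for our choice of $\bb$.

\subsection{An integer determinant}
For $x>0$ define
\[
d_i(x):=\psi_\nu(q^{i+1}x)-\psi_\nu(q^ix)\quad(i=0,1,2),\qquad D(x):=d_0(x)d_2(x)-d_1(x)^2.
\]

\begin{lemma}\label{integer}
If $x_n\ge2$, then $\dz{D(x_n)}\le2j_{\nu,n}\Delta_n$.
\end{lemma}

\begin{proof}
For $0\le i\le3$, let $z_i\in Z_\nu$ be a zero nearest to $q^ix_n$. The numbers $p_i:=\psi_\nu(z_{i+1})-\psi_\nu(z_i)$ are integers. All the points $z_i$ and $q^ix_n$ lie in $[2,j_{\nu,n}]$, where $\psi_\nu'\le1/2$. Hence $|d_i-p_i|\le\Delta_n$ and $|d_i|,|p_i|\le j_{\nu,n}/2$. It follows that $|D(x_n)-(p_0p_2-p_1^2)|\le2j_{\nu,n}\Delta_n$.
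\end{proof}

For $\nu=1/2$ the function $D$ vanishes identically. For $\nu<1/2$ and $q\le2$, the next lemma traps it strictly between $0$ and $1$.

\begin{lemma}\label{trap}
Let $0\le\nu<1/2$, $1<q\le2$ and $x(q-1)\ge3$. Then
\[
\frac15\le\frac{\pi^2D(x)}{a\,q\,(q-1)^2(1-q^{-2})^2}\le\frac95.
\]
In particular $0<D(x)<1/2$.
\end{lemma}

\begin{proof}
Note that $x\ge3$ and $0<a\le1/8$. For $t\ge x$ write
\[
\frac1{W_\nu(t)}=1+\frac{a}{t^2}\big(1+e(t)\big).
\]
The lower bound in \eqref{W} gives $e(t)\le a/(t^2-a)\le1/(7t^2)$. The upper bound, together with $1/W_\nu\ge2-W_\nu$, gives $e(t)\ge-7/(4t^2)$. Integrating over $[q^ix,q^{i+1}x]$, we find
\[
\pi d_i=(q-1)\Big(q^ix+\frac{a(1+e_i)}{q^{i+1}x}\Big),\qquad -\frac7{4x^2}\le e_i\le\frac1{7x^2}.
\]
The terms of order $x^2$ cancel in $D$, and we are left with
\[
\pi^2D=a\,q\,(q-1)^2\big[(1-q^{-2})^2+\rho\big],
\]
where
\[
\rho=e_0-2q^{-2}e_1+q^{-4}e_2+\frac{a}{q^5x^2}\big[(1+e_0)(1+e_2)-(1+e_1)^2\big].
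\]
Since $0<1+e_i\le64/63$, we have
\[
|\rho|\le\frac1{x^2}\Big(\frac72+\frac27+\frac18\Big(\frac{64}{63}\Big)^2\Big)\le\frac4{x^2}.
\]
On the other hand, $x(1-q^{-2})=x(q-1)(q+1)/q^2\ge9/4$. Thus
\[
|\rho|\le\frac{64}{81}(1-q^{-2})^2\le\frac45(1-q^{-2})^2,
\]
which proves the two-sided bound. Finally, $D\le\frac95\cdot\frac{2}{8\pi^2}<\frac12$.
\end{proof}

\subsection{Proof of Theorem \ref{explicit}}
Since $1/2\le b<1$, we have $b^{-1/2}\le q\le2$. In this subsection the constants depend only on $b$ and, in part (ii), on $A$.

\smallskip
\noindent\textbf{Part (i).} We claim that
\begin{equation}\label{Deltaa}
\Delta_n\ge\frac{c\,a}{j_{\nu,n}}\qquad\text{for all }n\ge1\text{ and }0\le\nu\le1/2.
\end{equation}
This is clear if $a=0$, or if $\Delta_n\ge\min\{1/50,\ b^{-1/2}-1\}$. Suppose that neither holds. Let $z_0$ and $z_1$ be zeros nearest to $x_n$ and $qx_n$. Then $x_n\ge3\pi/4-1/50>2$. So $qx_n-x_n>2(b^{-1/2}-1)>2\Delta_n$, and hence $z_1>z_0$. By \eqref{gap},
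\[
x_n(q-1)\ge z_1-z_0-2\Delta_n\ge3.04-0.04=3.
\]
Lemma \ref{trap} now gives $\dz{D(x_n)}=D(x_n)\ge ca$, and Lemma \ref{integer} gives \eqref{Deltaa}.

For $\nu<1/2$, Proposition \ref{moment} with $A=1$ and $\eta=ca$ yields the stated cost. Moreover, by \eqref{kn},
\begin{equation}\label{aalpha}
8a\kappa^2=\alpha-\tfrac34\alpha^2+4\mu\ge\tfrac14\alpha+4\mu.
\end{equation}
So $\nu<1/2$ whenever $\mu\ge0$ and $(\alpha,\mu)\neq(0,0)$.

\smallskip
\noindent\textbf{Part (ii).} Let $\mu\ge0$. By \eqref{aalpha}, $\nu\le1/2$ and $\alpha\le32a$. Therefore
\[
|b^\kappa-b|\le(1-\kappa)\log2\le\alpha/2\le16a.
\]
Choose $k$ with $|b^\kappa j_{\nu,n}-j_{\nu,k}|\le\Delta_n$. Using \eqref{close} for both $n$ and $k$, we get
\[
\pi|nb-k|\le n\pi|b-b^\kappa|+4\pi a+\Delta_n\le20\pi na+\Delta_n.
\]
By \eqref{Deltaa} and $j_{\nu,n}\le n\pi$, we have $a\le Cn\Delta_n$. Hence $\dz{nb}\le Cn^2\Delta_n$. The hypothesis on $b$ then gives
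\[
\Delta_n\ge c\,e^{-(A+2)n}\ge c\,e^{-(A+2)j_{\nu,n}},
\]
with $c$ independent of $(\alpha,\mu)$. We conclude by Proposition \ref{moment}. \qed

\subsection{Proof of Theorem \ref{geometric}}
Here $q$ and $\nu\ne1/2$ are fixed, and the constants may depend on them. By \eqref{phase},
\[
\pi d_i(x)=\sum_{r\in\{1,-1,-3,-5\}}B_rx^rq^{ri}+O(x^{-7}),
\]
where $B_1:=q-1$ and $B_{-r}:=A_r(q^{-r}-1)$ for $r=1,3,5$. Any sequence of the form $s_i=\sum_ry_rq^{ri}$ satisfies
\[
s_0s_2-s_1^2=\sum_{r>r'}y_ry_{r'}(q^r-q^{r'})^2 .
\]
Consequently
\begin{align*}
\pi^2D(x)={}&B_1B_{-1}(q-q^{-1})^2+B_1B_{-3}(q-q^{-3})^2x^{-2}\\
&+\big[B_1B_{-5}(q-q^{-5})^2+B_{-1}B_{-3}(q^{-1}-q^{-3})^2\big]x^{-4}+O(x^{-6}).
\end{align*}
If $\nu\ne5/2$, then $A_3\ne0$ and the coefficient of $x^{-2}$ is nonzero. If $\nu=5/2$, then $A_3=0$ and $A_5=-27/5$, so the coefficient of $x^{-4}$ is nonzero. In both cases
\[
D(x)=D_\infty+\gamma x^{-p}(1+o(1)),\qquad\gamma\ne0,\quad p\in\{2,4\}.
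\]
Whether or not $D_\infty$ is an integer, it follows that $\dz{D(x)}\ge cx^{-4}$ for large $x$. By Lemma \ref{integer},
\[
\Delta_n\ge c\,j_{\nu,n}^{-5}\qquad\text{for all large }n.
\]
So only finitely many $\Delta_n$ vanish. If none does, the last bound holds for all $n$ with a smaller $c$, and Proposition \ref{moment} gives null controllability at every time. Finally, by Theorem \ref{two}(i) applied to the pair $(b,b^2)$, there are only countably many parameters at which some $\Delta_n$ vanishes. \qed

\begin{example}
Take $b=2^{-1/2}$. If $k$ is the integer nearest to $nb$, then
\[
|nb-k|=\frac{|n^2-2k^2|}{2(nb+k)}\ge\frac1{4n}.
\]
So Theorem \ref{explicit}(ii) applies, and the points $2^{-1/2},2^{-1},2^{-3/2}$ satisfy \eqref{uniform} in the whole range $0\le\mu\le\mu(\alpha)$.
\end{example}

\begin{example}
The simulations in \cite{ES} use the point $1/2$, with $(\alpha,\mu)=(1/2,1/16)$ and $(1/8,49/256)$. In both cases $\nu=0$. By Theorem \ref{explicit}(i), adding actuators at $1/4$ and $1/8$ makes both equations null controllable at every time. Our results do not decide whether the point $1/2$ alone is enough for them.
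\end{example}

\appendix
\section{Proof of Lemma \ref{lower}}\label{appA}
Write $j:=j_{\nu,n}$, $s_1:=\log j$ and $s_0:=s_1+\kappa\log b$. The function $y(s):=J_\nu(e^s)$ solves $y''+Vy=0$ with $V:=e^{2s}-\nu^2$. Since $\nu<j$, we have $V>-j^2$ everywhere, and $V\le j^2$ for $s\le s_1$. Introduce Pr\"ufer variables by $jy=r\sin\phi$ and $y'=r\cos\phi$, with $r>0$. Then
\[
\frac{r'}{r}=\Big(j-\frac Vj\Big)\sin\phi\cos\phi,\qquad
\phi'=j\cos^2\phi+\frac Vj\sin^2\phi\ge j\cos2\phi.
\]
Thus $|r'/r|\le j$ on $[s_0,s_1]$, and so $r(s_0)\ge b^{\,j}r(s_1)$. Since $r(s_1)=j|J_\nu'(j)|$, formula \eqref{eigen} gives
\[
|\Phi_n(b)|=\sqrt{2\kappa}\,b^{\frac{1-\alpha}2}\,\frac{r(s_0)}{r(s_1)}\,|\sin\phi(s_0)|\ge b^{\,j+1}|\sin\phi(s_0)|.
\]
If $|\sin\phi(s_0)|\ge1/2$, the lemma follows.

Otherwise, the distance $\delta$ from $\phi(s_0)$ to $\pi\mathbb{Z}$ satisfies $\delta<\pi/6$ and $\delta\le\frac\pi2|\sin\phi(s_0)|$. As long as $\phi$ stays within $\pi/6$ of $\pi\mathbb{Z}$, we have $\phi'\ge j/2$. Moving forward or backward from $s_0$, we therefore meet a zero $s'$ of $y$ with $|s'-s_0|\le2\delta/j$. Since $s_1>s_0$ is also a zero, we may assume $s'\le s_1$. Then
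\[
\dist(b^\kappa j,Z_\nu)\le|e^{s'}-e^{s_0}|\le j|s'-s_0|\le\pi|\sin\phi(s_0)|,
\]
and the lemma follows in this case too. \qed

\section{Additional result on the exceptional set $E$}\label{appB}
Although $E$ has dimension zero, it is large in the sense of category. In particular, Theorem \ref{geometric} does not extend to arbitrary triples.

\begin{proposition}
Let $b_1\ne b_2$. For $b_3$ in a residual subset of $(0,1)$, there is a residual set of $(\alpha,\mu)\in\R$ for which \eqref{problem} is approximately controllable at every time and null controllable at no time.
\end{proposition}

\begin{proof}
For $N\ge1$, the set
\[
\widetilde O_N:=\bigcup_{n\ge N}\big\{(b_3,\kappa,\nu)\in(0,1)\times\R:\ \sigma_n<e^{-n\lambda_n}\big\}
\]
is open. To see that it is dense, let $I\subset(0,1)$ be a compact interval of positive length, and let $U\subset\R$ be open, bounded and nonempty. For large $n$, Lemma \ref{dense} gives $(\kappa,\nu)\in U$ with $\Phi_n(b_1)=\Phi_n(b_2)=0$. By \eqref{phase},
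\[
\psi_\nu(b^\kappa j_{\nu,n})=nb^\kappa+O(1)
\]
uniformly for $b\in I$ and $(\kappa,\nu)\in U$. For large $n$, this continuous function of $b$ takes an integer value at some $b_3\in I$, and then $\sigma_n=0$.

By the Kuratowski--Ulam theorem, for a residual set of $b_3$ the section of $\bigcap_N\widetilde O_N$ at $b_3$ is residual in $\R$. On this section, \eqref{necessary} rules out null controllability at every time. Approximate controllability holds outside the countable set of Theorem \ref{two}(i).
\end{proof}

\end{document}
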